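\documentclass[fleqn]{llncs}
\usepackage{amsmath,amssymb,url}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Bounding the Ramsey Numbers $R(3,\ldots,3,t)$ for Many Colors
  using Weighted Degree Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  The Ramsey number $R(3,\ldots,3,t)$ of $k$ triangles against a clique
  has order $t^{k+1}/(\log t)^k$ when $k$ is fixed. When $k$ grows, the
  known upper bounds exceed this by a factor which is superexponential
  in $k$. This paper removes that factor. We prove that for large $t$
  and all $1\le k\le t^{1/5}$ the number is
  $t\cdot(\Theta(t/\log t))^k$, with absolute constants. Some polynomial
  restriction on $k$ is necessary. The upper bound extends to cliques
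  larger than triangles. It is obtained from a random greedy process
  which keeps a weighted degree matrix bounded in all colors at once.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper develops a technique for bounding Ramsey numbers in which the
number of colors is allowed to grow, and uses it to determine one family
of them up to a constant factor per color. Call an edge coloring of
$K_n$ an $(r_1,\ldots,r_k;n)$ coloring if it uses colors $1,\ldots,k$
and no color $i$ contains a $K_{r_i}$. The smallest $n$ admitting no
such coloring is $R(r_1,\ldots,r_k)$. We write
\[ R_k(t)=R(\underbrace{3,\ldots,3}_{k},t). \]
Codish, Frank, Itzhakov and Miller~\cite{CFIM} showed by computation
that $R_2(4)=30$. We are concerned with the growth of $R_k(t)$ in both
parameters.

For fixed $k$ the order of growth is known. Ajtai, Koml\'os and
Szemer\'edi~\cite{AKS} in 1980 and Kim~\cite{Kim} in 1995 proved the two
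halves of $R_1(t)=\Theta(t^2/\log t)$. Alon and R\"odl~\cite{AR}
determined $R_k(t)$ up to logarithmic factors in 2005, and their paper
records the bound $O_k(t^{k+1}/(\log t)^k)$, which uses an observation
of Sudakov. In 2026 Andrades, Campos and Morris~\cite{ACM} matched this
bound for each fixed $k$.

These results leave the dependence on $k$ open. The proof of the upper
bound looks for an independent set in the union of the first $k$ colors.
This union has degree up to $kR_{k-1}(t)$, and the sparseness of its
neighborhoods gains a factor of order $\log t$. So the $k$th color costs
a factor of order $kt/\log t$, and the hidden constant is
$k!\,2^{O(k)}$. Once $k$ is much larger than $\log t$, this is worse
than the bound $(t+k)^{k+1}$ given by the recurrence of Erd\H{o}s and
Szekeres~\cite{ES} and Greenwood and Gleason~\cite{GG}. One might suspect
that the factorial is real, since $R(3,\ldots,3)$ with $k$ colors is now
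known to be $k^{\Theta(k)}$ (see~\cite{Steiner,Order}).

We prove that in a wide range it is not. There is an absolute constant
$c>0$ such that, for all sufficiently large $t$ and all
$1\le k\le t^{1/5}$,
\begin{equation}\label{eq:main}
  t\left(\frac{c\,t}{\log t}\right)^{k}\;\le\; R_k(t)\;\le\;
  t\left(\frac{2000\,t}{\log t}\right)^{k}.
\end{equation}
This improves on the better of the two bounds above by a factor
$(\Omega(\min\{k,\log t\}))^k$. The upper bound must fail when $k$ is a
large enough power of $t$, because $R_k(t)\ge R(3,\ldots,3)$.

It follows from~(\ref{eq:main}) that the least independence number of a
union of $k$ triangle-free graphs on $n$ vertices is
\[ \Theta\!\left(n^{1/(k+1)}
   \left(\frac{\log n}{k+1}\right)^{k/(k+1)}\right), \]
with absolute constants, for large $n$ and all
$k\le\log n/(6\log\log n)$. This range is best possible up to a constant
factor, as $K_n$ itself is a union of $O(\log n/\log\log n)$
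triangle-free graphs. The upper bound in~(\ref{eq:main}) also holds for
$R(r_1,\ldots,r_k,t)$, with exponent $S=\sum_i(r_i-2)$ in place of $k$,
provided that $S\le t^{1/5}$.

Our strategy is to gain a factor of order $k\log t$, instead of $\log t$,
in the search for an independent set. The general independence bounds
known to us do not give this. The theorem for clique-free graphs
in~\cite{OpenAI}, and the bound used for off-diagonal Ramsey numbers
in~\cite{Improved}, have constants which depend on the excluded clique,
and here that clique grows with $k$. The theorem of Campos, Jenssen,
Michelen and Sahasrabudhe~\cite{CJMS} requires all codegrees to be small,
while two vertices of a Ramsey coloring may share most of their
neighbors. So we do not merge the colors. As in~\cite{CFIM}, we work with
the smaller colorings \emph{embedded} in neighborhoods, and with the
\emph{degree matrix}, which has a separate entry for each vertex and
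color.

The proof has three steps. After the preliminaries in
Section~\ref{sec:prelim}, Section~\ref{sec:embed} presents the first
step: by embedding, a coloring which is too large has neighborhoods in
different colors that intersect no more than independent random sets
would. Sections~\ref{sec:process} and~\ref{sec:control} present the
second and main step: this property alone forces a large independent
set. Section~\ref{sec:lower} presents the third step, the lower bound.
The construction there is not new. It combines the graphs of Hefty,
Horn, King and Pfender~\cite{HHKP} with the method of~\cite{AR}, as is
done in~\cite{ACM}. We include an analysis because we need a constant
which is independent of $k$. Section~\ref{sec:conclude} concludes.

\section{Preliminaries and Notation}\label{sec:prelim}

Graphs are simple, logarithms are natural, and $[k]=\{1,\ldots,k\}$. Let
$G_1,\ldots,G_k$ be graphs on a common set $V$ of $n$ vertices. We refer
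to $G_i$ as color $i$. The neighborhood of $x$ in color $i$ is $N_i(x)$.
For $K\subseteq V$ we put $N_i(K)=\bigcap_{x\in K}N_i(x)$, with
$N_i(\emptyset)=V$. For a function $f$ on $V$ we write
$\mu(f)=\frac1n\sum_x f(x)$.

The neighborhood of a vertex in one color carries a smaller Ramsey
coloring. This classical fact is the basis of the embeddings
in~\cite{CFIM}. We apply it in all colors simultaneously, with unrelated
vertices in different colors.

\begin{observation}\label{obs:embed}
  Consider an $(r_1,\ldots,r_k,t;n)$ coloring with all $r_i\ge3$. For
  $i\in[k]$ let $K_i$ be a clique of color $i$ with $0\le|K_i|\le2$.
  Then $\bigcap_i N_i(K_i)$ is empty if $r_i-|K_i|=1$ for some $i$.
  Otherwise it has fewer than $R(r_1-|K_1|,\ldots,r_k-|K_k|,t)$
  vertices.
\end{observation}

Indeed, a clique of color $i$ in this set extends by $K_i$.

We use two standard inequalities. By Azuma's inequality, a martingale of
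$\tau$ steps, each of absolute value at most $b$, moves by at least $a$
with probability at most $2\exp(-a^2/(2\tau b^2))$. By Chernoff's
inequality, a binomial variable with mean $\lambda$ is below $\lambda/2$
with probability at most $e^{-\lambda/8}$.

\section{Embeddings and Spread Colorings}\label{sec:embed}

The following definition retains all that we need to know about a Ramsey
coloring.

\begin{definition}[spread]\label{def:spread}
  Graphs $G_1,\ldots,G_k$ on $n$ common vertices are \emph{$p$-spread}
  if
  \[ \Bigl|\,\bigcap_{i=1}^k N_i(K_i)\Bigr|\le
     p^{|K_1|+\cdots+|K_k|}\,n \]
  whenever each $K_i$ is a clique of $G_i$ with $0\le|K_i|\le2$.
\end{definition}

Nothing is assumed about $N_i(x)\cap N_i(y)$, beyond the degree bound,
when $x$ and $y$ are not adjacent in color $i$.

\begin{theorem}\label{thm:indep}
  There is an absolute constant $p_0>0$ with the following property. Let
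  $0<p\le p_0$, $1\le k\le p^{-0.21}$ and
  $p^{-(k+1)}\le n\le\exp(p^{-0.21})$. If $G_1,\ldots,G_k$ are
  $p$-spread graphs on $n$ vertices, then their union has an independent
  set of size at least $\log(1/p)/(1600p)$.
\end{theorem}

The union may have degree $kpn$, and yet the bound does not deteriorate
with $k$. Theorem~\ref{thm:indep} is proved in the next two sections. We
first derive the upper bound from it.

\begin{theorem}\label{thm:upper}
  There is an absolute constant $t_0$ such that if $t\ge t_0$, all
  $r_i\ge2$, and $S=\sum_i(r_i-2)\le t^{1/5}$, then
  \[ R(r_1,\ldots,r_k,t)\le t\left(\frac{2000\,t}{\log t}\right)^{S}. \]
\end{theorem}

\begin{proof}
  Fix $t$ and put $p=1/\lfloor2000\,t/\log t\rfloor$. We show by
  induction on $S$ that $R(r_1,\ldots,r_k,t)\le tp^{-S}$. A color with
  $r_i=2$ cannot be used, so we discard all such colors. If $S=0$, the
  Ramsey number is $t$. Otherwise $1\le k\le S$ and all $r_i\ge3$.

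  Suppose that there is an $(r_1,\ldots,r_k,t;n)$ coloring with
  $n=tp^{-S}$. Let $K_1,\ldots,K_k$ be as in
  Observation~\ref{obs:embed}, with $j=\sum_i|K_i|\ge1$. By that
  observation and the induction hypothesis, $\bigcap_iN_i(K_i)$ has at
  most $tp^{-(S-j)}=p^jn$ vertices. So the first $k$ colors are
  $p$-spread.

  For large $t$ we have $t\ge1/p$, whence $n\ge p^{-(k+1)}$. Moreover
  both $k$ and $\log n=\log t+S\log(1/p)$ are at most $p^{-0.21}$.
  Theorem~\ref{thm:indep} gives a clique in the last color of size at
  least $\log(1/p)/(1600p)=(5/4-o(1))t\ge t$, a contradiction. \qed
\end{proof}

\section{Abstraction: Weighted Degree Matrices}\label{sec:process}

In this section and the next, $G_1,\ldots,G_k$ satisfy the hypotheses of
Theorem~\ref{thm:indep}. Asymptotic notation refers to $p\to0$ and is
uniform in $k$ and $n$.

We begin with an informal description. The independent set is chosen one
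vertex at a time. In each color a vertex has a \emph{weight}, which drops
to zero when one of its neighbors in that color is chosen. Otherwise the
weight increases slightly, so as to keep its expectation. Weights of
this kind go back to Johansson~\cite{Joh}; see also Martinsson and
Steiner~\cite{MS}. As long as all weighted degrees are $O(p)$, the weight
in each color stays below a small power of $1/p$, and spreadness makes
the colors evolve almost independently.

The difficulty is that weighted degrees need not be concentrated. A
single choice can remove a whole neighborhood, and then the
neighborhoods which survive become heavy. We cannot simply discard
vertices of high degree, as every vertex may have high degree in some
color. Instead we give each vertex a \emph{credit} in each color, which
falls when its degree rises, and rises when its degree falls.
Multiplying the weight by the credit resembles conditioning the degree
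to stay bounded, in the manner of a Doob transform. The degree in color
$i$ is measured \emph{without} the credits of color $i$. This prevents
the correction from feeding back on itself, and costs only a constant
factor because credits are bounded.

We now give the definitions. Put
\[ L=\log(1/p),\quad \tau=\Bigl\lfloor\frac{L}{300p}\Bigr\rfloor,\quad
   \Lambda=p^{-1/50},\quad \beta=35\Lambda^2p,\quad
   \gamma=3k\Lambda\beta. \]
Then $\gamma\le105\,p^{0.73}$, and for small $p$ we have
\begin{equation}\label{eq:small}
  \gamma\le1\qquad\mbox{and}\qquad \tau\gamma^2\le p^{0.45}.
\end{equation}

\begin{definition}[test functions]
  The set $\TT_i$ consists of the functions $p^{-|K|}\one_{N_i(K)}$,
  where $K$ is a clique of $G_i$ with $|K|\le2$. It contains the
  constant $1$ and the functions $e_{i,x}=p^{-1}\one_{N_i(x)}$.
\end{definition}

Note that $e_{i,x}(y)=e_{i,y}(x)$. Spreadness states that
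$\mu(f_1\cdots f_k)\le1$ for all choices of $f_i\in\TT_i$.

\begin{definition}[state, weighted degree matrix]
  A \emph{state} consists of a weight $w_i(x)\ge0$ and a credit
  $h_i(x)>0$ for each $x\in V$ and $i\in[k]$. We write
  \[ W_i=w_ih_i,\qquad W=\prod_{i}W_i,\qquad
     W_{-i}=\prod_{j\ne i}W_j. \]
  The \emph{weighted degree matrix} has entries
  $D_i(x)=\mu(e_{i,x}\,w_i\,W_{-i})$. A vertex $x$ is \emph{$i$-active}
  if $h_i(x)>18p$, and \emph{$i$-frozen} otherwise. It is \emph{active}
  if it is $i$-active for every $i$.
\end{definition}

Initially all weights and credits are $1$. Then $D$ is the degree matrix
of~\cite{CFIM} divided by $pn$. We follow two kinds of
\emph{statistics}:
\begin{itemize}
\item $X=\mu(g_1\cdots g_k)$, for every way of choosing each $g_i$ to be
  either a member of $\TT_i$ or the current function $W_i$;
\item $Y_{i,x}=h_i(x)+D_i(x)$, for every $i$ and $x$. After the step in
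  which $x$ becomes $i$-frozen, this statistic keeps its last value.
\end{itemize}
Initially each $X$ is at most $1$, each $Y_{i,x}$ is at most $2$, and
$\mu(W)=1$. The state is \emph{good} if every statistic is within $1/2$
of its initial value. In a good state,
\begin{equation}\label{eq:good}
  X\le2,\quad \mu(W)\ge\tfrac12,\quad h_i\le3,\quad
  D_i(x)\le3\ \mbox{ for $i$-active } x.
\end{equation}

The process runs for $\tau$ steps, but halts as soon as the state is not
good. A prime denotes a value after the current step, and
$\Delta f=f'-f$. Each step has two parts.

\paragraph{\bf Choice:} Choose a random $v$, taking each active vertex
$x$ with probability $W(x)/(2n)$. With the remaining probability take
$v=*$, a symbol which has no neighbors. Let $q_i(x)=\Pr(v\in N_i(x))$.

\paragraph{\bf Update:} For each $i$ and each $i$-active $x$, put
\begin{eqnarray}
  w_i'(x)&=&w_i(x)\,\frac{\one[v\notin N_i(x)]}{1-q_i(x)},
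  \label{eq:w}\\
  h_i'(x)&=&h_i(x)-\mu(e_{i,x}\,\Delta w_i\,W_{-i}).\label{eq:h}
\end{eqnarray}
If $x$ is $i$-frozen, then $w_i(x)$ and $h_i(x)$ do not change.

\begin{lemma}[correctness of the process]\label{lem:correct}
  At every step, $q_i(x)\le5p$ for $i$-active $x$, and
  $0\le w_i'\le\Lambda$ and $h_i'>0$. The chosen vertices are
  independent in every $G_i$.
\end{lemma}

\begin{proof}
  By~(\ref{eq:good}) the probabilities in the choice sum to at most $1$,
  and $q_i(x)\le\frac32pD_i(x)\le5p$ for $i$-active $x$. Hence
  $0\le w_i'\le(1+6p)w_i$, and the weights never exceed
  $e^{6p\tau}\le\Lambda$. For $i$-active $x$ we get
  $h_i'(x)\ge h_i(x)-6pD_i(x)>0$.

  Suppose that $v$ is chosen and $x\in N_i(v)$. Either $x$ is $i$-frozen
  and remains so, or $w_i(x)$ becomes zero and remains so. In both cases
  $x$ is never chosen afterwards. \qed
\end{proof}

\section{Controlling the Weighted Degree Matrix}\label{sec:control}

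This section shows that the process is unlikely to halt early. One step
can change $W_i$ drastically, but only on a few neighborhoods of color
$i$. The following norm measures this.

\begin{definition}[color norm]
  For a function $\varphi$ on $V$, let $\|\varphi\|_i$ be the least
  value of $\sum_f a_f$ over all nonnegative coefficients such that
  $|\varphi|\le\sum_{f\in\TT_i}a_ff$ pointwise.
\end{definition}

This norm is monotone in $|\varphi|$ and is at most $\max|\varphi|$.
Expanding the product and using~(\ref{eq:good}), we see that in a good
state, for any $I\subseteq[k]$ and any functions $\varphi_i$,
\begin{equation}\label{eq:star}
  \mu\Bigl(\,\prod_{i\in I}|\varphi_i|\prod_{i\notin I}W_i\Bigr)
  \le2\prod_{i\in I}\|\varphi_i\|_i .
\end{equation}

In the next three lemmas we consider one step from a good state, and
expectations are over the choice of $v$. Equations~(\ref{eq:w})
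and~(\ref{eq:h}) define the increments for every $v\in V\cup\{*\}$,
including those which have probability zero.

\begin{lemma}[increments are local]\label{lem:local}
  Let $\xi(x,v)$ be $\Delta w_i(x)$ or $\Delta W_i(x)$. Then
  \begin{itemize}
  \item[(a)] $\|\xi(\cdot,v)\|_i\le\beta$ for every $v\in V\cup\{*\}$;
  \item[(b)] $\|\xi(x,\cdot)\|_i\le\beta$ and $|\xi(x,*)|\le\beta$ for
    every $x\in V$.
  \end{itemize}
\end{lemma}

\begin{proof}
  With $e_{i,*}=0$, we have
  $|\Delta w_i(x)|\le\Lambda p\,(e_{i,v}(x)+6)$. By the symmetry
  $e_{i,v}(x)=e_{i,x}(v)$, all three quantities in the lemma are at most
  $7\Lambda p$ for $\Delta w_i$. Next,
  \[ |\Delta h_i(x)|\le\frac1n\sum_y
     e_{i,y}(x)\,|\Delta w_i(y)|\,W_{-i}(y). \]
  For fixed $v$, the right side is a combination of the test functions
  $e_{i,y}$. Its coefficients sum to $\mu(|\Delta w_i|W_{-i})$, which is
  at most $14\Lambda p$ by~(\ref{eq:star}). For fixed $x$, it is a
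  combination of the functions $v\mapsto|\Delta w_i(y)|$, with
  coefficients summing to $\mu(e_{i,x}W_{-i})\le2$. So all three
  quantities are at most $14\Lambda p$ for $\Delta h_i$. Finally
  $\Delta W_i=h_i\Delta w_i+w_i'\Delta h_i$, and
  $3\cdot7\Lambda p+\Lambda\cdot14\Lambda p\le\beta$. \qed
\end{proof}

\begin{lemma}[correlations are small]\label{lem:corr}
  Let $x\in V$.
  \begin{itemize}
  \item[(a)] $|\E\,\Delta W_i(x)|\le\beta^2$ for every $i$.
  \item[(b)] If $I\subseteq[k]$ and each $\xi_i$, for $i\in I$, is
    $\Delta w_i(x)$ or $\Delta W_i(x)$, then
    $\E\prod_{i\in I}|\xi_i|\le2(\gamma/k)^{|I|}$.
  \end{itemize}
\end{lemma}

\begin{proof}
  (a) We may assume that $x$ is $i$-active. The increments of $w_i$ have
  mean zero, and hence so do those of $h_i$. Therefore
  \[ \E\,\Delta W_i(x)=\E[\Delta w_i(x)\Delta h_i(x)]
     =-\frac1n\sum_y e_{i,x}(y)W_{-i}(y)\,
       \E[\Delta w_i(x)\Delta w_i(y)]. \]
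  Only $i$-active vertices $y\in N_i(x)$ contribute. For such $y$, let
  $q=\Pr(v\in N_i(x)\cap N_i(y))$. As $\{x,y\}$ is a clique of $G_i$ and
  $W_i\le3\Lambda$, Inequality~(\ref{eq:star}) gives
  $q\le3\Lambda p^2$. Thus
  \[ \bigl|\E[\Delta w_i(x)\Delta w_i(y)]\bigr|
     =\frac{w_i(x)w_i(y)\,|q-q_i(x)q_i(y)|}{(1-q_i(x))(1-q_i(y))}
     \le26\Lambda^2p^2\,w_i(y). \]
  Summing over $y$ gives the bound $26\Lambda^2p^2D_i(x)\le\beta^2$.

  (b) We use Lemma~\ref{lem:local}(b). The outcome $v=*$ contributes at
  most $\beta^{|I|}$. The other outcomes contribute at most
  $\frac12\mu(W\prod_{i\in I}|\xi_i|)$, where the average is over $v$.
  Bound $W_i$ by $3\Lambda$ for $i\in I$ and apply~(\ref{eq:star}). This
  gives at most $(3\Lambda\beta)^{|I|}=(\gamma/k)^{|I|}$. \qed
\end{proof}

\begin{lemma}[statistics move slowly]\label{lem:slow}
  Every statistic $Z$ satisfies $|\Delta Z|\le2\gamma$ and
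  $|\E\,\Delta Z|\le9\gamma^2$.
\end{lemma}

\begin{proof}
  Let $J\subseteq[k]$ and $P=\prod_{i\notin J}W_i$. Let
  $\varphi=\prod_{j\in J}\varphi_j$, where
  $\prod_{j\in J}\|\varphi_j\|_j\le\Lambda$. We have
  \begin{equation}\label{eq:expand}
    \Delta P=\sum_{\emptyset\ne I\subseteq[k]\setminus J}\;
    \prod_{i\in I}\Delta W_i\prod_{i\notin I\cup J}W_i .
  \end{equation}
  By~(\ref{eq:star}) and Lemma~\ref{lem:local}(a), the term of $I$
  contributes at most $2\Lambda\beta^{|I|}$ in absolute value to
  $\mu(\varphi\,\Delta P)$. Since $k\beta\le1$, for every $v$ we get
  \begin{equation}\label{eq:jump}
    |\mu(\varphi\,\Delta P)|\le2\Lambda(e^{k\beta}-1)
    \le4\Lambda k\beta\le2\gamma .
  \end{equation}
  This holds even if $\varphi$ depends on $v$. Now suppose that it does
  not. The terms with $|I|\ge2$ contribute at most $2\Lambda(k\beta)^2$
  together. By~(\ref{eq:star}) and Lemma~\ref{lem:corr}(a), each term
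  with $|I|=1$ has expectation at most $2\Lambda\beta^2$ in absolute
  value. Hence
  \begin{equation}\label{eq:drift}
    |\E\,\mu(\varphi\,\Delta P)|\le4\Lambda(k\beta)^2\le\gamma^2 .
  \end{equation}
  Taking the $\varphi_j$ to be test functions proves the lemma for the
  statistics $X$.

  Consider $Y_{i,x}$, where we may assume that $x$ is $i$-active.
  By~(\ref{eq:h}), the change in the credit cancels the change in the
  degree which is caused by $w_i$ alone:
  \[ \Delta Y_{i,x}=\mu(e_{i,x}\,w_i'\,\Delta W_{-i})
     =\mu(e_{i,x}\,w_i\,\Delta W_{-i})
      +\mu(e_{i,x}\,\Delta w_i\,\Delta W_{-i}). \]
  As $\|e_{i,x}w_i'\|_i\le\Lambda$, Inequality~(\ref{eq:jump}) with
  $J=\{i\}$ gives $|\Delta Y_{i,x}|\le2\gamma$.
  Inequality~(\ref{eq:drift}) applies to the first term on the right.
  For the second term, expand $\Delta W_{-i}$ by~(\ref{eq:expand}) and
  apply Lemma~\ref{lem:corr}(b) at each vertex. The expected absolute
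  value of this term is at most
  \[ \sum_{\emptyset\ne I\subseteq[k]\setminus\{i\}}
     2\Bigl(\frac{\gamma}{k}\Bigr)^{|I|+1}
     \mu\Bigl(e_{i,x}\prod_{j\notin I\cup\{i\}}W_j\Bigr)
     \le\frac{4\gamma}{k}(e^\gamma-1)\le8\gamma^2 . \]
  Here each average is a statistic $X$, with the test function $1$ in
  the colors of $I$, and so is at most $2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:indep}]
  If the process halts, keep all statistics constant until time $\tau$.
  By Lemma~\ref{lem:slow}, the total change in a statistic is the sum of
  a martingale with steps of size at most $4\gamma$, and a term of size
  at most $9\tau\gamma^2\le1/4$. By Azuma's inequality
  and~(\ref{eq:small}), the change exceeds $1/2$ in absolute value with
  probability at most
  \[ 2\exp\Bigl(-\frac1{512\,\tau\gamma^2}\Bigr)
     \le2\exp\bigl(-p^{-0.45}/512\bigr). \]
  There are at most $n^{2k}+kn\le2\exp(2p^{-0.42})$ statistics. So with
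  probability $1-o(1)$ the process performs all $\tau$ steps.

  Consider a step from a good state. An $i$-frozen vertex has
  $W_i\le18p\Lambda$, and $\mu(W_{-i})\le2$. So the vertices which are
  not active contribute at most $36k\Lambda p=o(1)$ to $\mu(W)\ge1/2$.
  Thus $v\ne*$ with probability at least $1/4-o(1)$. The probability
  that $v$ is a vertex which was chosen before is at most
  \[ \tau(3\Lambda)^k/n\le\tau p\,(3\Lambda p)^k\le3L\Lambda p=o(1). \]
  Hence the step adds a new vertex with probability at least $1/5$. The
  expected number of distinct chosen vertices is at least
  $(1-o(1))\tau/5\ge L/(1600p)$. They form an independent set by
  Lemma~\ref{lem:correct}. \qed
\end{proof}

\section{Constructing $(3,\ldots,3,t;n)$ Colorings}\label{sec:lower}

This section shows that for triangles Theorem~\ref{thm:upper} is tight,
apart from the value $2000$.

\begin{theorem}\label{thm:lower}
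  There are absolute constants $c>0$ and $t_0$ such that
  $R_k(t)\ge t\,(ct/\log t)^k$ for all $t\ge t_0$ and all $k\ge1$.
\end{theorem}

Let $t$ be large, and let $M$ be the largest multiple of $100$ with
$20000\,M\log M\le t$. In this section
\[ p=1/M,\qquad \eps=10^{-4},\qquad N=\eps M^2,\qquad
   \ell=\lceil t/100\rceil . \]
A pair of vertices of a graph is \emph{closed} if they are equal or have
a common neighbor, and \emph{open} otherwise. The edges of a
triangle-free graph are open.

\begin{definition}[overlay, after \cite{HHKP}]
  Let $F_1,F_2$ be triangle-free graphs on $[N]$. Their \emph{overlay}
  $H$ has vertex set $[N]^2$. It joins $(u,v)$ to $(u',v')$ if $uu'$ is
  open in $F_1$, $vv'$ is open in $F_2$, and at least one of these two
  pairs is an edge.
\end{definition}

The overlay is triangle-free, since two edges of a triangle would come
from the same $F_i$ and would close the third pair. The following lemma
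is proved in Appendix~\ref{proofs}. In it, $\|\cdot\|$ is the Euclidean
norm, and $e(A,B)$ counts the ordered pairs in $A\times B$ which are
edges.

\begin{lemma}\label{lem:graphs}
  There are triangle-free graphs $F_1,F_2$ on $[N]$, each of which
  satisfies:
  \begin{itemize}
  \item[(a)] all degrees are at most $2pN$;
  \item[(b)] two independent random vertices with distributions $f,g$
    form a closed pair with probability at most
    $3\eps+10\eps M\|f\|\|g\|$;
  \item[(c)] $e(A,B)\ge p|A||B|/8-8N$ for all $A,B\subseteq[N]$;
  \end{itemize}
  and whose overlay $H$ satisfies:
  \begin{itemize}
  \item[(d)] any $\ell$ vertices which are distinct in one coordinate,
    and take no value more than $t/M$ times in the other, span an edge.
  \end{itemize}
\end{lemma}

We fix such an $H$. The next lemma holds also with the two coordinates
exchanged.

\begin{lemma}\label{lem:cover}
  Let $U\subseteq[N]$ with $|U|=M$, and let $s\ge m+32M\log M$. Choose
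  $s$ vertices from $U\times[N]$ and $m$ vertices from $[N]^2$,
  uniformly and independently. The probability that $H$ has no edge
  between the two samples is at most $(130p/\eps)^m$.
\end{lemma}

\begin{proof}
  Let $Z\subseteq U\times[N]$ have size $zMN>0$. We first show that all
  but a fraction $129p/(\eps z)$ of the vertices $(u,v)$ have at least
  $p|Z|/32$ neighbors in $Z$.

  Let $Z_v=\{(u',v')\in Z: vv'\in E(F_2)\}$ and
  $A=\{v:|Z_v|<p|Z|/16\}$. Summing Lemma~\ref{lem:graphs}(c) over the
  $M$ rows of $Z$ gives $p|A||Z|/16\ge p|A||Z|/8-8NM$, so
  $|A|\le128M/z$. Fix $v\notin A$, and let $g$ be the distribution of
  the first coordinate of a uniform element of $Z_v$. By
  Lemma~\ref{lem:graphs}(a), $\|g\|^2\le\max g\le32/(zM)$. Let $B$ be
  the set of $u$ which form a closed pair with a sample from $g$ with
  probability above $1/2$. If $|B|\ge M/z$, then
  Lemma~\ref{lem:graphs}(b), with $f$ uniform on $B$, gives
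  $1/2<3\eps+10\eps\sqrt{32}$, which is false. So $|B|<M/z$. For
  $u\notin B$, the vertex $(u,v)$ is adjacent to at least half of $Z_v$.
  As $M/N=p/\eps$, the claim follows.

  Let $z_j$ be the fraction of $U\times[N]$ which is adjacent to none of
  the first $j$ of the $m$ vertices. For $\sigma\ge32M\log M$ and
  $z_j>0$, the claim gives, conditionally on these $j$ vertices,
  \[ \E\,z_{j+1}^{\sigma}\le z_j^{\sigma}
     \Bigl(\frac{129p}{\eps z_j}+e^{-p\sigma/32}\Bigr)
     \le\frac{130p}{\eps}\,z_j^{\sigma-1}. \]
  The resulting inequality is trivial when $z_j=0$. The required
  probability is $\E\,z_m^s$, and we apply the inequality $m$ times.
  \qed
\end{proof}

\begin{lemma}\label{lem:prob}
  There is an absolute constant $C$ such that $t$ independent uniform
  vertices of $H$ span no edge with probability at most $(Cp)^t$.
\end{lemma}

\begin{proof}
  Call an index $j\in[t]$ \emph{light} if, in each coordinate, the value
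  of the $j$th vertex occurs at most $t/M$ times in the sample. There
  are sets $U_1,U_2\subseteq[N]$ of size $M$ and a partition
  $[t]=I_0\cup I_1\cup I_2$ such that $I_0$ is the set of light indices
  and, for $a=1,2$, the vertices indexed by $I_a$ have coordinate $a$ in
  $U_a$. These data can be chosen in at most $N^{2M}3^t\le(3e)^t$ ways.
  Fix a choice, and let $m=|I_0|$. The conditions on $I_1$ and $I_2$
  hold with probability $(p/\eps)^{t-m}$. We condition on them.

  Suppose that $m\ge t/10$. If the indices in $I_0$ are light and there
  is no edge, then by Lemma~\ref{lem:graphs}(d) their vertices take
  fewer than $\ell$ values in each coordinate. The probability of this
  is at most $(N^\ell(\ell/N)^m)^2$. Since $\ell\le m/10+1$,
  $N\le p^{-2}$ and $\ell/N=p^{1-o(1)}$, it is at most
  $p^{(1.6-o(1))m}\le p^m$.

  Suppose that $m<t/10$. Then one of $I_1,I_2$ has size at least
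  $0.45t\ge m+32M\log M$. By Lemma~\ref{lem:cover}, it has no edge to
  $I_0$ with probability at most $(130p/\eps)^m$.

  Summing over all choices proves the lemma with $C=390e/\eps$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
  We follow~\cite{AR}. Choose $k$ independent uniformly random maps from
  $[n]$ to $V(H)$. Give a pair the first color $i$ whose map sends it to
  an edge of $H$, and color $k+1$ if there is none. The first $k$ colors
  are triangle-free. By Lemma~\ref{lem:prob}, the expected number of
  copies of $K_t$ in the last color is at most $(en/t)^t(Cp)^{kt}$. This
  is less than $1$ when $n<(t/e)(Cp)^{-k}$. Hence
  $R_k(t)\ge t\,(eCp)^{-k}$, and $p=O((\log t)/t)$. \qed
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together
give~(\ref{eq:main}). We now restate this in terms of the number of
vertices.

\begin{corollary}
  Let $a_k(n)$ be the least independence number of a union of $k$
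  triangle-free graphs on $n$ vertices. For large $n$ and all
  $1\le k\le\log n/(6\log\log n)$,
  \[ a_k(n)=\Theta\!\left(n^{1/(k+1)}
     \left(\frac{\log n}{k+1}\right)^{k/(k+1)}\right), \]
  where the implied constants are absolute.
\end{corollary}

\begin{proof}
  We have $a_k(n)\ge t$ if and only if $n\ge R_k(t)$. Put
  $x=n^{1/(k+1)}$, so that $x\ge(\log n)^{5.5}$ for large $n$. Consider
  an integer $t=\lambda x(\log x)^{k/(k+1)}$, with $\lambda$ between two
  positive constants. Then $k\le t^{1/5}$ and $\log t=(1+o(1))\log x$,
  uniformly in $k$, and so
  $t^{k+1}/(\log t)^k=\lambda^{k+1}(1+o(1))^kn$. By~(\ref{eq:main}),
  $R_k(t)\le n$ if $\lambda$ is small enough, and $R_k(t)>n$ if
  $\lambda$ is large enough. \qed
\end{proof}

\section{Conclusion}\label{sec:conclude}

We have shown that for large $t$ and $k\le t^{1/5}$ the number
$R(3,\ldots,3,t)$ grows by a factor of order $t/\log t$ per color. The
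upper bound uses only one property of a Ramsey coloring, namely that
intersections of neighborhoods carry smaller Ramsey colorings. The
factorial disappears because this property is applied to all colors at
once, and because degrees are controlled in each color separately.

We have not optimized the constant $2000$ or the exponent $1/5$. The
results say nothing new about small values such as $R(5,3,3)$, or about
the order of growth for fixed $k$. For cliques larger than triangles we
prove only the upper bound; see~\cite{Mixed} for lower bounds with a
fixed number of colors. It remains to find how far the range of $k$
extends. An upper bound of the form~(\ref{eq:main}) at $k=t$ would imply
that $R(3,\ldots,3)=o(k!)$, and our argument does not reach that far.

\appendix
\section{Selected Proofs}\label{proofs}

\begin{proof}[of Lemma~\ref{lem:graphs}]
  Take a binomial random graph $F^*=G(N,p)$. Scan the pairs in a fixed
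  order, and keep an edge of $F^*$ unless its ends already have a common
  neighbor through kept edges (compare~\cite{ESW}). This gives a
  triangle-free graph $F$. Let $F_1,F_2$ be independent copies of $F$.
  We show that each property holds with probability $1-o(1)$.

  (a) Here $pN=\sqrt{\eps N}$, so with high probability all degrees of
  $F^*$ are at most $2pN$.

  (b) Write the adjacency matrix of $F^*$ as $Q=pJ+E$, where $J$ is the
  all-ones matrix. When $pN/(\log N)^4\to\infty$, the operator norm of
  $Q-\E Q$ is at most $(2+o(1))\sqrt{pN}$ with high
  probability~\cite{Vu}. So we may assume that $E$ has norm at most
  $3\sqrt{pN}$. By (a), all entries of $E\one$ are at most $pN$. The
  probability of a closed pair is at most
  \begin{eqnarray*}
    \langle f,g\rangle+\langle Qf,Qg\rangle
    &=&\langle f,g\rangle+p^2N+p\langle E\one,f+g\rangle
       +\langle Ef,Eg\rangle\\
    &\le&3\eps+(1+9\eps M)\|f\|\|g\|,
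  \end{eqnarray*}
  which gives (b) for large $M$.

  For the remaining parts we use the following fact. If $\Gamma$ is a
  fixed set of pairs and $m>0$, then with probability at least
  $1-e^{-pm/8}$, either fewer than $m$ pairs of $\Gamma$ are open in
  $F$, or at least $pm/2$ of them are edges of $F$. Indeed, a pair which
  is open at the end was open when it was scanned. Each pair which is
  open when scanned is kept with probability $p$, independently of the
  past. Apply Chernoff's inequality to the first $\lceil m\rceil$ such
  pairs in $\Gamma$, adding dummy trials if there are fewer.

  (c) We may assume that $p|A||B|\ge64N$, so $|A||B|\ge M^2$. When (b)
  holds, at most a fraction $13\eps$ of $A\times B$ is closed. So at
  least $|A||B|/4$ unordered pairs between $A$ and $B$ are open. By the
  fact, the probability that (b) holds and $e(A,B)<p|A||B|/8$ is at most
  $e^{-p|A||B|/32}\le e^{-2N}$. There are at most $4^N$ choices of
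  $A,B$.

  (d) Fix $\ell$ vertices $(u_j,v_j)$ as in the statement, say with
  distinct $v_j$. The empirical distributions of the two coordinates
  have squared norms at most $100/M$ and $1/\ell\le1/M$. When (b) holds
  for both graphs, at most a fraction $1016\eps$ of the ordered pairs of
  indices are closed in some coordinate. So at least $\ell^2/4$
  unordered pairs are open in both. Condition on $F_1$, and apply the
  fact in $F_2$ to $\Gamma=\{v_iv_j: u_iu_j\mbox{ is open in }F_1\}$. An
  edge of $F_2$ in $\Gamma$ gives an edge of $H$. Since
  $\ell\ge200M\log M$, the probability that (b) holds and there is no
  such edge is at most $e^{-p\ell^2/32}\le M^{-6\ell}$. There are at
  most $N^{2\ell}\le M^{4\ell}$ choices of the vertices. \qed
\end{proof}

\end{document}
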